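# An Exact Density Criterion for Private Confidence Intervals on Sums and Joins

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A differentially private mechanism can estimate a sum with error close to the largest individual contribution $\Delta$, but it cannot certify that error without an assumption on the data. Sun, Dong, and Yi assume that enough values lie near the maximum, and they leave confidence intervals under user-level privacy open. We determine exactly which assumptions of this kind suffice for counts and non-negative integer sums over joins. An assumption is a public lower bound, for each $j$, on the $j$-th largest contribution relative to $\Delta$. From it we compute a function $h$. Over an unbounded domain, an $\varepsilon$-DP interval that is correct and has length $O(\Delta)$ on all instances satisfying the assumption exists if and only if $\sum_k(1+h(2^k))e^{-\varepsilon h(2^k)}$ converges. The mechanism behind this test is not efficient, so we give a second one that is efficient on bounded domains. For power-law assumptions, we find a transition caused by self-joins. Plain sums admit such intervals for every Zipf exponent, whereas general self-joins admit them only for exponents up to $1$.

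## 1 INTRODUCTION

Under user-level differential privacy (user-DP), a query answer must hide a user together with every tuple that references that user. Suppose a bank protects its account holders, and an analyst asks for the volume of cross-border payments:

```
SELECT sum(Transfer.Amount)
FROM Account A, Account B, Transfer
WHERE Transfer.Src = A.ID AND Transfer.Dst = B.ID
AND A.Country <> B.Country;
```

Let $\Delta$ be the largest amount that one account contributes, and let $N$ be a public upper bound on it. Truncation mechanisms answer the query with error $O(\Delta\log N\log\log N/\varepsilon)$ [4]. Since $\Delta$ is private, this guarantee does not give the analyst a *confidence interval (CI)*.

Sun, Dong, and Yi [19] showed that the obstacle is real even for the mean of a single column. A private CI that is correct on every instance must have length proportional to $N$ [19, Theorem 4.7]. They therefore impose a *density requirement*: about $\log\log N/\varepsilon$ values must lie near the extremes of the data. They also prove that if the promise is "at least $a$ values are at least half the maximum", then $a=\Omega(\log\log N/\varepsilon)$ is necessary [19, Theorem 4.8].

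Skewed data seldom meet this requirement, and the experiments in [19] trim both tails to enforce it. However, the lower bound concerns only one shape of promise. It says nothing about a promise such as "the $j$-th largest contribution is at least $\Delta/j^2$". The question of CIs under user-DP, where one tuple may involve several users, is also left open [19, Section 7]. This paper treats the two questions together.

### 1.1 Our Contributions

Suppose each join result references at most $r$ users. A *profile* $\varphi$ promises that the $j$-th largest contribution is at least $\lfloor\varphi_j\Delta\rfloor$. Its *hub number* $h(\rho)$, defined in Section 3, is roughly the number of new users needed to multiply $\Delta$ by $\rho$ while keeping the promise. Let $W^*$ be the best achievable ratio between the length of an $\varepsilon$-DP $(1-\beta)$-CI and $\Delta$.

(1) **An exact test (Theorem 4.1).** Over an unbounded domain, for every $r$, $\varphi$, $\varepsilon>0$ and $\beta\in(0,1)$,
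$$W^*<\infty\quad\Longleftrightarrow\quad\sum_{k\ge0}\bigl(1+h(2^k)\bigr)\,e^{-\varepsilon h(2^k)}<\infty.\tag{1}$$
Neither direction loses any privacy budget. The mechanism is not computationally efficient.

(2) **Quantitative bounds (Section 5).** For $\varepsilon\le1$ and $\beta\le0.1$, we bound $W^*$ on both sides by a related series, using a mechanism that is efficient for finite $N$. For the promise of [19, Theorem 4.8] and fixed $\beta$, the threshold for length $O(\Delta/\varepsilon)$ is $a\sim(2r-1)\log\log N/\varepsilon$, including the leading constant.

(3) **Power laws (Theorem 5.5).** Table 1 gives $W^*$ for $\varphi_j=\kappa j^{-\gamma}$. Its upper bounds use pure DP, and its lower bounds hold even under $(\varepsilon,\delta)$-DP with $\delta\le\varepsilon\beta$.

**Table 1: The optimal ratio $W^*$ for $\varphi_j=\kappa j^{-\gamma}$ over an unbounded domain. Here $\varepsilon\le1$, $\beta\le0.1$, and $\lambda=\log(1/\beta)/\varepsilon$ exceeds a constant. Constants depend on $r,\kappa,\gamma$.**

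| Exponent | Sums ($r=1$) | Edges of a simple graph | General joins ($r\ge2$); cliques and cycles on at least 3 nodes |
|---|---|---|---|
| $\gamma<1$ | $\Theta(\lambda^{1+\gamma})$ | $\Theta(\lambda^{\min\{2+\gamma,\,1/(1-\gamma)\}})$ | $\Theta(\lambda^{1/(1-\gamma)})$ |
| $\gamma=1$ | $\Theta(\lambda^2)$ | $\Theta(\lambda^3)$ | $e^{\Theta(\lambda)}$ |
| $\gamma>1$ | $\Theta(\lambda^{1+\gamma})$ | $\Theta(\lambda^{2+\gamma})$ | $\infty$ |

### 1.2 Dense Instances and Arbitrary Instances

We work in the empirical setting of [19], so the data are fixed and all probabilities refer to the mechanism. Privacy is required on every instance. Correctness and length are required only on instances that satisfy the profile, which is chosen in advance.

We measure length against the largest contribution. The mean CI of [19] is measured against the range of the data, which can be smaller, and it assumes density at both ends of that range.

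### 1.3 Other Related Work

Point estimates under user-DP and node-DP are studied in [3, 4, 5, 10, 16, 18]. Their instance-specific error bounds are expressed through private quantities. Humphries et al. [13] continue the study of empirical CIs for the median, and Karwa and Vadhan [15] treat Gaussian samples. The need for a tail assumption has a classical counterpart in the theorem of Bahadur and Savage [2].

Our lower bounds are packing arguments [12]. Packing over geometric scales is also the source of the $\log\log N$ terms in [6, 19]. Our mechanisms build on distance-based scores [1, 8], the sparse vector technique [9], and linear programs from [3, 4, 5, 16].

## 2 PRELIMINARIES

### 2.1 Notation

Fix $r\ge1$. An instance $D$ consists of a finite set of users and a finite multiset of *join results*, each a nonempty set of at most $r$ users. The answer $Q(D)$ is the number of results. Integer weights are represented by multiplicities. This models count and sum queries over joins without projection. For graph pattern counting, the users are the nodes and the results are the copies of the pattern.

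The *contribution* $c_v$ of a user $v$ is the number of results containing $v$. Let $c_{(1)}\ge c_{(2)}\ge\cdots$ be the sorted contributions, padded with zeros, and put $\Delta(D)=c_{(1)}$. The instance $D-X$ is obtained by deleting the users in $X$ and all results that meet $X$. We write $x_+=\max\{x,0\}$. Logarithms are natural unless a base is shown.

**Definition 2.1 (Profile).** A profile is a sequence $1\ge\varphi_1\ge\varphi_2\ge\cdots\ge0$ tending to $0$. An instance is *dense* if $\Delta(D)\ge1$ and $c_{(j)}\ge\lfloor\varphi_j\Delta(D)\rfloor$ for all $j$. For $N\in\{2,3,\dots,\infty\}$, let $\mathcal D_N$ be the set of dense instances with $\Delta(D)\le N$.

### 2.2 Differential Privacy

Two instances are *neighbors* if one arises from the other by deleting one user. Let $d$ be the resulting path metric. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in E]\le e^\varepsilon\Pr[\mathcal M(D')\in E]+\delta$ for all neighbors and all events $E$. It is $\varepsilon$-DP if $\delta=0$. Iterating the definition shows that $d(D,D')\le m$ implies
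$$\Pr[\mathcal M(D)\in E]\ge e^{-\varepsilon m}\Pr[\mathcal M(D')\in E]-\delta/\varepsilon.\tag{2}$$
We use adaptive composition and the Laplace mechanism in their standard forms [9].

**Definition 2.2 (Width ratio).** A mechanism has width ratio $W$ if, on every $D\in\mathcal D_N$, with probability at least $1-\beta$ it returns an interval that contains $Q(D)$ and has length at most $W\Delta(D)$. The infimum of such $W$ over all $\varepsilon$-DP mechanisms is $W^*$.

**Lemma 2.3.** *If $d(D,D')=t$, then $D-X=D'-H$ for some user sets with $|X|+|H|\le t$. Consequently $|Q(D)-Q(D')|\le t\max\{\Delta(D),\Delta(D')\}$.*

*Proof.* Take a shortest path. Let $X$ and $H$ be the users of $D$ and $D'$, respectively, that the path inserts or deletes at some step. A user in both sets accounts for at least two steps, so $|X|+|H|\le t$. The untouched users, and the results consisting only of them, never change. Finally, deleting a user removes at most $\Delta$ results. □

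**Lemma 2.4 (Truncation [4, 16]).** *Let $Q_\tau(D)$ be the maximum of $\sum_fz_f$, with one variable $z_f\in[0,1]$ per result $f$, subject to $\sum_{f\ni v}z_f\le\tau$ for every user $v$. Then $Q_\tau$ has global sensitivity at most $\tau$, and $Q_\tau(D)=Q(D)$ whenever $\tau\ge\Delta(D)$.*

## 3 HUB NUMBER

When $r=1$, a new user changes nobody else's contribution. When $r\ge2$, a new user of contribution $\rho$ also hands out up to $(r-1)\rho$ units to existing users. A few such *hubs* can therefore create an entire heavy tail.

**Definition 3.1 (Hub number).** For $\rho>0$,
$$h(\rho)=\min\Bigl\{m\in\mathbb Z_{\ge0}:\ \sum_{j>m}(\varphi_j-1/\rho)_+\le(r-1)m\Bigr\}.$$

The function $h$ is finite and non-decreasing, and every $m\ge h(\rho)$ satisfies the displayed inequality. For $r=1$, it is the number of indices with $\varphi_j>1/\rho$.

### 3.1 Removing Hubs

We measure how many users must be deleted to bring all contributions down to $x$. Let $U_D(x)$ be the optimum of the following program, rounded up to an integer:
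$$\min\sum_vy_v\quad\text{s.t.}\quad y_v\in[0,1],\quad z_f\ge0,\quad z_f\ge1-\sum_{v\in f}y_v,\quad\sum_{f\ni v}z_f\le x(1-y_v).$$
This is the relaxation used in [3, 5], tightened by the factor $1-y_v$.

**Lemma 3.2.** *Let $x\ge1$.*

*(a) Adding a user increases $U_D(x)$ by $0$ or $1$.*

*(b) If $\Delta(D-X)\le x$, then $U_D(x)\le|X|$.*

*(c) If $D$ is dense, then $U_D(x)\ge h(\Delta(D)/(2x))$.*

*Proof.* (a) A feasible solution for the larger instance restricts to one for the smaller. Conversely, a solution for the smaller extends by setting $y=1$ on the new user and $z=0$ on the new results.

(b) Let $y$ indicate $X$, and let $z$ indicate the results that avoid $X$.

(c) Write $\Delta=\Delta(D)$ and $m=U_D(x)$, and take an optimal solution. The last two constraints give, for every $v$,
$$(1-y_v)(c_v-x)_+\le\sum_{f\ni v}\ \sum_{w\in f\setminus\{v\}}y_w.\tag{3}$$
Sum over $v$. Each $y_w$ occurs at most $(r-1)\Delta$ times on the right, so the right side totals at most $(r-1)\Delta m$. Since $y_v\in[0,1]$ and $\sum_vy_v\le m$, the left side totals at least $\sum_{j>m}(c_{(j)}-x)_+$. Density gives $c_{(j)}-x\ge\varphi_j\Delta-2x$. Dividing by $\Delta$ shows that $m$ satisfies the inequality defining $h(\Delta/(2x))$. □

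### 3.2 Adding Hubs

Call a pair of integers $(\rho,m)$ *admissible* if $2\le\rho\le N$ and $m\ge\max\{1,h(\rho)\}$.

**Lemma 3.3.** *For every finite set of admissible pairs, there is a dense instance $D_0$ with $\Delta(D_0)=1$ and the following property. For each pair $(\rho,m)$ in the set, adding $m$ users to $D_0$ yields a dense instance $D_{\rho,m}$ with*
$$\Delta(D_{\rho,m})=\rho,\qquad Q(D_{\rho,m})=Q(D_0)+m\rho.$$

*Proof.* Let $D_0$ consist of sufficiently many disjoint results of size $r$. Choose one user $v_j$ from the $j$-th result.

Fix $(\rho,m)$, and put $n_j=(\lfloor\varphi_j\rho\rfloor-1)_+$ for $j>m$. Then $n_j<\rho$, and $\sum_{j>m}n_j\le(r-1)m\rho$ because $m\ge h(\rho)$.

Take an array with $m\rho$ rows and $r-1$ columns. Fill it column by column, writing each $v_j$ with $j>m$ in $n_j$ consecutive cells. Fill the remaining cells with distinct users $v_j$ that have not yet been written. No row repeats a user, since $n_j<m\rho$.

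Now add $m$ hubs and give each hub $\rho$ consecutive rows. Every row, together with its hub, becomes a new result. Each hub has contribution $\rho$, and no other user exceeds $\rho$. The hubs meet the density requirements of ranks $1,\dots,m$, and $v_j$ meets that of rank $j>m$. □

Every result above has exactly $r$ users. Our lower bounds for general joins therefore hold already for counting the rows of one table with $r$ foreign keys into the user table.

**Lemma 3.4 (Packing).** *Let an $(\varepsilon,\delta)$-DP mechanism have width ratio $W$. Let $P$ be a set of admissible pairs whose intervals $[m\rho,(m+W)\rho]$ are disjoint from each other and from $[0,W]$. Then*
$$\sum_{(\rho,m)\in P}\bigl((1-\beta)e^{-\varepsilon m}-\delta/\varepsilon\bigr)_+\le\beta.$$

*Proof.* It suffices to treat finite $P$. Let $V$ be the right endpoint of the output minus $Q(D_0)$. On $D_{\rho,m}$, the event $V\in[m\rho,(m+W)\rho]$ has probability at least $1-\beta$. By (2), its probability on $D_0$ is at least the corresponding summand. These events are disjoint, and they all exclude $V\in[0,W]$, which has probability at least $1-\beta$ on $D_0$. □

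## 4 THE SERIES TEST

**Theorem 4.1.** *Let $N=\infty$. For every $r\ge1$, profile $\varphi$, $\varepsilon>0$ and $\beta\in(0,1)$, an $\varepsilon$-DP mechanism with finite width ratio exists if and only if the series in (1) converges.*

### 4.1 Private CI for General Profiles

Assume that the series converges. It may diverge for every smaller $\varepsilon$, so we cannot split the budget between finding $\Delta$ and releasing $Q$. We also cannot afford the factor of two that the exponential mechanism pays for normalization.

Instead, we group dense instances into well-separated cells. Each cell receives a probability that depends only on its distance from the input, and the leftover probability goes to the trivial interval. The main task is to show that distant cells have small total weight *for every input*, dense or not.

Define the *level* of $D$ as $\lceil\log_2\max\{\Delta(D),1\}\rceil$, and put $h_k=h(2^{k-2})$. Convergence implies $h_k\to\infty$. Lemma 3.2(b) and (c), with $x=2^j$, give
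$$D'\text{ is dense of level }j+k\ \text{ and }\ D'-H\text{ has level at most }j\quad\Longrightarrow\quad|H|\ge h_k.\tag{4}$$

With self-joins, deleting different sets of $u$ users can lead to different levels. We bound the number of these levels using the skew version of Bollobás's theorem.

**Lemma 4.2 ([11, 14]).** *Suppose sets $X_1,\dots,X_s$ of size at most $u$ and sets $f_1,\dots,f_s$ of size at most $r$ satisfy $X_p\cap f_p=\emptyset$ for all $p$, and $X_{p'}\cap f_p\ne\emptyset$ for all $p'<p$. Then $s\le\binom{u+r}{r}$.*

**Lemma 4.3.** *For every instance $D$, the instances $D-X$ with $|X|\le u$ have at most $1+2\binom{u+r}{r}$ distinct levels.*

*Proof.* Take sets $X_1,\dots,X_s$ whose levels are positive, strictly increasing, and of the same parity. The numbers $\Delta_p=\Delta(D-X_p)$ more than double at each step, so $\sum_{p'<p}\Delta_{p'}<\Delta_p$.

Let $v$ be a user with $\Delta_p$ results in $D-X_p$. For each $p'<p$, at most $\Delta_{p'}$ of these results avoid $X_{p'}$, because those that do are results of $D-X_{p'}$ containing $v$. Hence some result $f_p$ avoids $X_p$ and meets every earlier $X_{p'}$. Lemma 4.2 gives $s\le\binom{u+r}{r}$. Counting both parities and level $0$ completes the proof. □

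An *atom* is a nonempty set consisting of all dense instances with a given level $i$ and a given value of $\lfloor Q/2^i\rfloor$.

**Lemma 4.4.** *There is a function $\Phi$, with $\Phi(M)\to0$ as $M\to\infty$, such that every instance $D$ satisfies*
$$\sum_{\text{atoms }\mathcal A:\ d(D,\mathcal A)\ge M}e^{-\varepsilon d(D,\mathcal A)}\le\Phi(M).$$

*Proof.* For each atom, pick a nearest member $D'$, at distance $t$, and write $D-X=D'-H$ as in Lemma 2.3. Label the atom $(u,j,k,t)$, where $u=|X|$, the level of $D-X$ is $j$, and the level of $D'$ is $j+k$. Then $k\ge0$, and (4) gives $t\ge u+h_k$.

For fixed $u$, Lemma 4.3 bounds the number of possible $j$. Atoms with the same label have the same level $i=j+k$, and their chosen members are within distance $2t$ of each other. By Lemma 2.3, their answers differ by at most $2t\cdot2^i$, so at most $2t+1$ atoms share a label. We may therefore take
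$$\Phi(M)=\sum_{u,k\ge0}\Bigl(1+2\tbinom{u+r}{r}\Bigr)\sum_{t\ge\max\{M,\,u+h_k\}}(2t+1)e^{-\varepsilon t}.$$
For $M=0$, the inner sum is $O_\varepsilon\bigl((1+u)e^{-\varepsilon u}(1+h_k)e^{-\varepsilon h_k}\bigr)$. Thus $\Phi(0)<\infty$ by assumption, and $\Phi(M)\to0$ by dominated convergence. □

*Proof of Theorem 4.1, sufficiency.* Put $\nu=\beta/4$. Choose $M\ge1$ with $\Phi(M)\le\nu^2(1-e^{-\varepsilon})$. Then choose an integer $\ell\ge2M$ with $h_\ell\ge2M$, and an integer $L\ge4\ell/\beta$.

We first build the cells, without looking at the data.

1. Cut the integers into blocks of $L$ consecutive levels, with a uniformly random offset. Discard the lowest $\ell$ levels of each block.
2. For each block, with top level $i\ge0$, cut $\mathbb R$ into left-closed, right-open intervals of length $L2^i$. Use an offset drawn uniformly from $\{0,2^i,\dots,(L-1)2^i\}$. Discard the initial part of length $\ell2^i$ of each interval.
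3. For each block and each of its intervals, form the *cell* of dense instances whose level and answer lie in the retained parts. Ignore empty cells.

Cells are disjoint unions of atoms. Two cells from different blocks are at distance at least $h_\ell$, by Lemma 2.3 and (4). Two cells from the same block are at distance at least $\ell$, by Lemma 2.3. In both cases the distance is at least $2M$.

Let $\sigma(t)=1/(1+\nu e^{\varepsilon t})$. On input $D$, select each cell $\mathcal C$ with probability
$$(1-\nu)\,\sigma(d(D,\mathcal C))$$
and return its interval. With the remaining probability $p_\bot(D)$, return $\mathbb R$.

For privacy, fix the offsets. Both $\sigma(t)$ and $1-\sigma(t)$ change by a factor of at most $e^\varepsilon$ when $t$ changes by one. This settles the probability of each cell.

It remains to control $p_\bot$. Let $t_0(D)$ be the distance to a nearest cell, and put $B(D)=(1-\nu)(1-\sigma(t_0(D)))$. Every other cell is at distance at least $M$. Since $\sigma(t)\le e^{-\varepsilon t}/\nu$, Lemma 4.4 bounds the total probability of those other cells by $\Phi(M)/\nu\le\nu(1-e^{-\varepsilon})$. Hence
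$$e^{-\varepsilon}\nu+B(D)\le p_\bot(D)\le\nu+B(D).$$
In particular, the distribution is well defined. For neighbors $D,D'$ we have $|t_0(D)-t_0(D')|\le1$, and so
$$p_\bot(D)\le\nu+e^\varepsilon B(D')\le e^\varepsilon p_\bot(D').$$

For correctness and utility, let $D$ be dense. It belongs to a cell with probability at least $1-2\ell/L\ge1-\beta/2$. That cell is then selected with probability $(1-\nu)/(1+\nu)\ge1-\beta/2$. Its interval contains $Q(D)$ and has length at most $L2^L\Delta(D)$. □

### 4.2 Private CI for General Profiles: Lower Bound

Packing one instance per scale would give only $\sum_ke^{-\varepsilon h(2^k)}<\infty$. The extra factor in (1) arises because $m$ hubs can produce $\Omega(m/W)$ distinguishable answers within a single scale.

*Proof of Theorem 4.1, necessity.* Suppose an $\varepsilon$-DP mechanism has width ratio $W$, which we may take to be a positive integer. Put $b=2W+3$. For $k\ge1$, put
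$$m_k=1+h(2b^k),\qquad s_k=\lfloor2Wb^k/m_k\rfloor+1.$$
Consider the admissible pairs $(\rho,m_k)$ with $\rho\in\{b^k,b^k+s_k,b^k+2s_k,\dots\}$ and $\rho\le2b^k$.

For fixed $k$, their intervals are disjoint because $m_ks_k>2Wb^k$. They all lie in $[m_kb^k,\,2(W+1)m_kb^k]$. These ranges are disjoint from each other and from $[0,W]$, since $m_k$ is non-decreasing and $b>2(W+1)$.

If $m_k\le b^k$, scale $k$ supplies at least $b^k/s_k\ge m_k/(3W)$ pairs. By Lemma 3.4, the sum of $m_ke^{-\varepsilon m_k}$ over such $k$ is finite. For every other $k$, this term is $O_\varepsilon(e^{-\varepsilon b^k/2})$. Thus $\sum_km_ke^{-\varepsilon m_k}<\infty$.

It follows that $h(\rho)\to\infty$, so $(1+h(\rho))e^{-\varepsilon h(\rho)}$ is eventually non-increasing. Each range $[2b^k,2b^{k+1})$ contains at most $\lceil\log_2b\rceil$ powers of two. Hence the series in (1) converges. □

*Remark.* If $\varepsilon h(\rho)=\log\log\rho+c\log\log\log\rho+O(1)$, the test is passed exactly when $c>2$.

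## 5 SPARSE VECTOR TECHNIQUE

We now give up a small fraction of the budget in exchange for explicit bounds and an efficient mechanism. Throughout this section, $0<\varepsilon\le1$, $0<\beta\le0.1$, and $\lambda=\log(1/\beta)/\varepsilon$.

### 5.1 Private CI for Joins

Call a non-decreasing function $g:(0,\infty)\to[0,\infty)$ a *margin* if $U_D(x)\ge g(\Delta(D)/(2x))$ for every promised instance $D$ and every $x\ge1$. By Lemma 3.2(c), $h$ is always a margin. For $\rho\ge1$ and $b>1$, define
$$S^g_\varepsilon(\rho,b)=\sum_{k\ge0:\ \rho b^k\le N}e^{-\varepsilon g(\rho b^k)}.$$

Algorithm 1 tests a candidate scale $\tau$ against all smaller scales at once. It measures how far the instance falls short of the tail that $\Delta(D)\ge\tau$ would imply. The selection step is the sparse vector technique for monotone queries [17], with exponential noise as in [7], run from the top down.

> **Algorithm 1: HubCI**
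>
> **Input:** $\varepsilon,\beta,\eta,b,N,g,D$
>
> 1. Set $\varepsilon_1=\eta\varepsilon/2$, $\varepsilon_2=(1-\eta)\varepsilon$, and $T=\log(3/\beta)/\varepsilon_1$.
> 2. For each integer $i\ge0$ with $b^i\le N$, let $A_i$ be the maximum of $g(b^i/(2x))-U_D(x)$ over $x\in\{1,2,4,\dots\}$ with $x\le b^i$.
> 3. Draw $Z=T+\mathrm{Lap}(1/\varepsilon_1)$ and independent exponential variables $Z_i$ of rate $\varepsilon_2$.
> 4. Find the largest $i$ with $A_i\le Z+Z_i$. If there is none, return $\mathbb R$.
> 5. Set $\tau=b^{i+1}$ and $\tilde Q=Q_\tau(D)+\mathrm{Lap}(\tau/\varepsilon_1)$.
> 6. Return $[\tilde Q-\tau T,\ \tilde Q+\tau T]$.

For finite $N$, HubCI solves $O(\log N)$ linear programs and evaluates $g$ at $O((1+\log_bN)\log N)$ points.

**Theorem 5.1.** *Let $g$ be a margin and let $\eta\in(0,1)$. If $S^g_{(1-\eta)\varepsilon}(\rho,b)\le(\beta/3)^{4/\eta}$, then* HubCI *is $\varepsilon$-DP and has width ratio $24\rho b\lambda/\eta$.*

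*Proof.* For any instance, put $\Delta=\max\{\Delta(D),1\}$. The power of two $x\in[\Delta,2\Delta)$ has $U_D(x)=0$. Call an index *high* if $b^i\ge4\rho\Delta$. The $k$-th high index, counting from zero, then has
$$A_i\ge g(\rho b^k).\tag{5}$$
By the Borel–Cantelli lemma, almost surely only finitely many indices pass the test in step 4, even when $N=\infty$.

For privacy, let $G(s)=\min\{1,e^{-\varepsilon_2s}\}$. Index $i$ is selected with probability
$$p_i(A)=\mathbb E_Z\Bigl[G(A_i-Z)\prod_{j>i}\bigl(1-G(A_j-Z)\bigr)\Bigr].$$
By Lemma 3.2(a), adding a user gives scores $A'$ with $A'_j\le A_j\le A'_j+1$ for all $j$. Comparing the integrands gives $p_i(A')\le e^{\varepsilon_2}p_i(A)$. Shifting $Z$ by one gives
$$p_i(A)\le e^{\varepsilon_1}\,\mathbb E_Z\Bigl[G(A'_i-1-Z)\prod_{j>i}\bigl(1-G(A'_j-Z)\bigr)\Bigr]\le e^{\varepsilon_1+\varepsilon_2}p_i(A').$$
The same comparisons, without the first factor, cover the outcome in which no index passes. Step 5 is $\varepsilon_1$-DP by Lemma 2.4, so the total cost is $2\varepsilon_1+\varepsilon_2=\varepsilon$.

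For correctness and utility, let $D$ be a promised instance. With probability $1-\beta/3$, we have $0\le Z\le2T$. Condition on such a $Z$. Since $g$ is a margin, every $i$ with $b^i\le\Delta$ has $A_i\le0$ and passes. Hence $\tau>\Delta$ and $Q_\tau(D)=Q(D)$.

By (5), the probability that some high index passes is at most
$$e^{2\varepsilon_2T}S^g_{\varepsilon_2}(\rho,b)\le(3/\beta)^{4/\eta-4}(\beta/3)^{4/\eta}\le\beta/3.$$
Otherwise $\tau<4\rho b\Delta$. The final noise has magnitude at most $\tau T$ with probability $1-\beta/3$. When all three events hold, the interval contains $Q(D)$ and has length $2\tau T\le24\rho b\lambda\Delta/\eta$, where we used $\log(3/\beta)\le1.5\log(1/\beta)$. □

The same series gives a lower bound.

**Theorem 5.2.** *Let an $(\varepsilon,\delta)$-DP mechanism have width ratio $W$.*

*(a) If $\delta\le\varepsilon\beta$, then $W\ge\lambda\rho/4$ for every integer $\rho\in[2,N]$ with $h(\rho)\le\lambda/2$.*

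*(b) If $\delta=0$, then $S^h_\varepsilon(\rho,\rho)\le2\beta$ for $\rho=\lfloor4W/\lambda\rfloor+2$.*

*Proof.* (a) Put $m=\lfloor\lambda/2\rfloor\ge\lambda/4$. The pair $(\rho,m)$ is admissible. If $W<m\rho$, then Lemma 3.4 applied to this one pair gives $(1-\beta)\sqrt\beta\le2\beta$. This is false for $\beta\le0.1$.

(b) If $\rho>N$, the sum is empty. Otherwise (a) forces $h(\rho)>\lambda/2$, so $W<(\rho-1)h(\rho)$. The pairs $(\rho^k,h(\rho^k))$ with $k\ge1$ and $\rho^k\le N$ therefore satisfy the disjointness condition of Lemma 3.4. That lemma bounds the sum by $\beta/(1-\beta)\le2\beta$. □

Let $\rho^*(\varepsilon,\theta)$ be the least integer $\rho\ge2$ with $S^h_\varepsilon(\rho,\rho)\le\theta$, or $\infty$ if there is none.

**Corollary 5.3.** *For every $r$, $\varphi$, $N$ and $\eta\in(0,1)$, with $\theta=\frac\eta2(\beta/3)^{4/\eta}$,*
$$\frac\lambda4\bigl(\rho^*(\varepsilon,2\beta)-2\bigr)\le W^*\le\frac{24\lambda}{\eta}\,\rho^*\bigl((1-\eta)\varepsilon,\theta\bigr)^{1+\eta}.$$

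*Proof.* The lower bound is Theorem 5.2(b). For the upper bound, take $\rho=\rho^*((1-\eta)\varepsilon,\theta)$, $\ell=\lceil1/\eta\rceil\le2/\eta$ and $b=\rho^{1/\ell}$. Grouping the terms in runs of $\ell$ gives $S^h_{(1-\eta)\varepsilon}(\rho,b)\le\ell\,S^h_{(1-\eta)\varepsilon}(\rho,\rho)$, so Theorem 5.1 applies. □

### 5.2 Private CI for Sum and Mean

Up to rounding, the promise in [19, Theorem 4.8] is the *flat profile*: $\varphi_j=1/2$ for $j\le a$, and $\varphi_j=0$ for $j>a$.

**Theorem 5.4.** *For the flat profile and finite $N$, put $\alpha=\varepsilon a/(2r-1)$. For every $\eta\in(0,1)$, there is $C=C(\eta,\beta)$ such that*
$$\frac\lambda4\Bigl(N^{e^{-\alpha}/2}-2\Bigr)\le W^*\le C\lambda\,N^{Ce^{-(1-\eta)\alpha}}.$$

*Proof.* For $\rho\ge2$, Definition 3.1 gives
$$\Bigl(1-\frac2\rho\Bigr)\frac a{2r-1}\le h(\rho)\le\Bigl\lceil\frac a{2r-1}\Bigr\rceil.$$
With $\rho$ as in Theorem 5.2(b), we get $\lfloor\log_\rho N\rfloor e^{-\alpha-1}\le2\beta$. Hence $\log_\rho N\le2e^\alpha$, which is the lower bound.

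For the upper bound, apply Theorem 5.1 with $g=h$, $\rho=4/\eta$, and $\eta/2$ in place of $\eta$. The series has at most $1+\log_bN$ terms, each at most $e^{-(1-\eta)\alpha}$. Put $E=(\beta/3)^{8/\eta}e^{(1-\eta)\alpha}$. If $E\ge2$, then $b=N^{2/E}$ meets the hypothesis. If $E<2$, the Laplace mechanism on $Q_N$ has width ratio $2\lambda N\le2\lambda N^{2/E}$. □

Fix $\beta$ and $\xi\in(0,1)$, and let $N$ grow. If $\alpha\ge(1+\xi)\log\log N$, then $W^*=O(\lambda)$. If $\alpha\le(1-\xi)\log\log N$, then $W^*=\Omega\bigl(\lambda\exp(\frac12\log^\xi N)\bigr)$. This is the threshold stated in Section 1.1.

For $r=1$, Theorem 5.4 also holds in the replacement model of [19] with $n\ge2a+\lambda$ values. Here $U_D(x)$ counts the values above $x$. A replacement moves all these counts in the same direction by at most one, and changes $Q_\tau$ by at most $\tau$, so the privacy proof is unchanged. In the lower bound, $D_0$ consists of $a$ ones and $n-a$ zeros, and the hubs replace zeros. Dividing by $n$ gives the bounds for the mean.

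*Remark.* For sums, it is not necessary to promise any second value in $[\Delta/2,\Delta]$. Take $r=1$, $N=\infty$, and $\varphi_j=\exp(-e^{\varepsilon j/2})$. Then $\varepsilon h(\rho)\ge2\log\log\rho-1$, so
$$S^h_{3\varepsilon/4}(\rho,\rho)\le e\sum_{k\ge1}(k\log\rho)^{-3/2}.$$
Theorem 5.1, with $\eta=1/4$ and $\rho=b$ large in terms of $\beta$, gives length $O_\beta(\Delta/\varepsilon)$. Thus even doubly exponential decay is enough.

### 5.3 Power Laws and Graph Pattern Counting

For a graph query, we define $W^*$ using node-DP mechanisms on simple graphs. The promise applies to the number of copies of the pattern at each node.

**Theorem 5.5.** *Fix $r$, $\kappa\in(0,1]$ and $\gamma>0$. Let $\varphi_j=\kappa j^{-\gamma}$ and $N=\infty$. For all sufficiently large $\lambda$, the ratio $W^*$ is as given in Table 1. The lower bounds also hold under $(\varepsilon,\delta)$-DP with $\delta\le\varepsilon\beta$. For finite $N$, the infinite entry becomes $\Theta(\lambda N)$.*

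*Proof.* **Sums and general joins.** For $r=1$, we have $h(\rho)=\Theta(\rho^{1/\gamma})$ as $\rho\to\infty$. For $r\ge2$, Definition 3.1 and $\varphi_j\le1$ give
$$\frac1{2r}\sum_{j:\ \varphi_j\ge2/\rho}\varphi_j\le h(\rho)\le1+\sum_{j:\ \varphi_j>1/\rho}\varphi_j.$$
Thus $h(\rho)$ is $\Theta(\rho^{(1-\gamma)/\gamma})$ for $\gamma<1$, is $\Theta(\log\rho)$ for $\gamma=1$, and is bounded for $\gamma>1$. We use Theorem 5.1 with $\eta=1/2$ for the upper bounds, and Theorem 5.2(a) for the lower bounds.

- Suppose $h(\rho)=\Theta(\rho^p)$ with $p>0$. Take $b=2$ and $\rho=(C\lambda)^{1/p}$. The series is at most $\sum_{k\ge0}\beta^{\Omega(C)2^{kp}}$, which is below $(\beta/3)^8$ for a large constant $C$. Hence $W^*=O(\lambda^{1+1/p})$. Conversely, some $\rho=\Omega(\lambda^{1/p})$ has $h(\rho)\le\lambda/2$, which gives the matching lower bound.
- Suppose $h(\rho)=\Theta(\log\rho)$. Taking $b=\rho=e^{C\lambda}$ bounds the series by $\sum_{k\ge1}\beta^{\Omega(C)k}$. Conversely, some $\rho=e^{\Omega(\lambda)}$ has $h(\rho)\le\lambda/2$. Hence $W^*=e^{\Theta(\lambda)}$.
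- Suppose $h$ is bounded. Once $\lambda\ge2\sup h$, Theorem 5.2(a) applies to every integer $\rho\in[2,N]$. For finite $N$, the Laplace mechanism on $Q_N$ matches this bound.

**Cliques and cycles.** For a pattern on $q\ge3$ nodes, the upper bounds follow from the case $r=q$. The proof of Theorem 5.2(a) uses only $D_0$ and one $D_{\rho,m}$, so it suffices to realize these two instances, built with $r=2$, as graphs.

Ignoring multiplicities, $D_{\rho,m}$ is a forest. Indeed, the hubs and the users in the array form two partitions of the rows into intervals, and the results of $D_0$ add only pendant or isolated edges.

Replace each result $\{v,w\}$ by a copy of the pattern that contains the edge $vw$ and has $q-2$ new nodes. The pattern is 2-connected, so any occurrence of it lies within the copies glued along a single edge. A clique cannot use new nodes from two copies. A cycle that does so has length $2q-2\ne q$. Thus the occurrences are exactly the inserted copies.

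The original users keep their contributions, and each new node has contribution $1$. Deleting the $m$ hubs leaves exactly the copies that come from $D_0$. Both graphs are therefore dense, with the required values of $\Delta$ and $Q$.

**Edges.** Simple graphs admit a second margin. Let $m=U_D(x)$. In a simple graph, the right side of (3) is at most $m$. Among any $2m+1$ users, one has $y_v\le1/2$, so $c_{(2m+1)}\le x+2m$. Density then gives
$$\kappa\Delta(D)\le(2m+1)^\gamma(x+2m+1)\le2x(2m+1)^{1+\gamma}.$$
Hence $g(\rho)=\max\{h(\rho),\ ((\kappa\rho)^{1/(1+\gamma)}-1)/2\}$ is a margin. It grows as $\rho^p$ with $p=\max\{(1-\gamma)/\gamma,\ 1/(1+\gamma)\}$. The calculation above gives $W^*=O(\lambda^{1+1/p})$, as in Table 1.

For the lower bound, put $m=\lfloor\lambda/2\rfloor$. Choose an integer $\rho=\Omega(\lambda^{1/p})$ with $h(\rho)\le m$ and $\rho\le m^{1+\gamma}$. In Lemma 3.3, we then have $n_j\le m$ for all $j>m$. Assign the rows to the hubs cyclically instead of consecutively. Each user then meets each hub at most once, so $D_{\rho,m}$ is a simple graph. The proof of Theorem 5.2(a) gives $W\ge\lambda\rho/4$. □

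*Remark.* The lower bounds in Table 1 need a short interval only on $D_0$, where all nonzero contributions are equal. On the other instance they need only coverage. A mechanism that is correct under a weak promise therefore pays for it even on the least skewed inputs.

## 6 CONCLUSION AND FUTURE WORK

We have characterized the density profiles under which counts and sums over joins admit pure-DP confidence intervals of length $O(\Delta)$ on an unbounded domain. Three questions remain. First, the mechanism behind Theorem 4.1 is inefficient, and we do not know whether the boundary of the test can be reached efficiently. Second, the two bounds in Corollary 5.3 do not match up to a constant for every profile. Third, edges and triangles behave differently for $\gamma\ge1$, and a classification of all graph patterns is open.
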